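# The cost of continuous selection in approximation by sets of bounded pseudo-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pseudo-dimension width $\rho_n^P$ of Maiorov and Ratsaby restricts the approximating set, but lets the approximant depend discontinuously on the target. The Alexandrov width $a_N$ requires $N$ parameters which depend continuously on the target. We ask whether continuity can always be restored by using more parameters and accepting a larger error, and we answer this question in the uniform norm. For $n=1$ it can. For $n=2$ it cannot: for all $N$ and $\varepsilon>0$ there is a set $F\subset[-1,1]^m$ with $\rho_2^P(F,l_\infty^m)\le\varepsilon$ and $a_N(F,l_\infty^m)=1$. For convex sets the best possible factor in the error is $n$, up to logarithms, however many parameters are allowed.

## 1. Introduction

Throughout, $l_q^m$ is $\mathbb R^m$ with the norm $\|\cdot\|_q$, its unit ball is $B_q^m$, and $dist(F,H,l_q^m)=\sup_{x\in F}\inf_{h\in H}\|x-h\|_q$. The target sets $F$ are non-empty and compact. We write $\log$ for $\log_2$, and $c$ for positive absolute constants which may change from line to line.

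**Definition 1** (*Pseudo-dimension and VC-dimension*). A set $H\subset\mathbb R^m$ *shatters* the indices $i_1,\dots,i_k$ at the levels $y_1,\dots,y_k$ if the inequalities $h_{i_j}>y_j$ take all $2^k$ combinations of truth values as $h$ runs over $H$. The largest such $k$ is $\dim_p(H)$. The largest such $k$ with all levels equal to zero is $VC(H)$.

We shall often use Sauer's lemma [20] in the following form. If $\dim_p(H)\le n$, then any $D$ inequalities $h_i>y$, with repeated indices allowed, split $H$ into at most $\sum_{j\le n}\binom Dj\le(D+1)^n$ classes. The same holds at level zero if $VC(H)\le n$.

Counting parameters does not by itself limit non-linear approximation, since a curve can pass close to every point of $F$. The classical remedy is to make the parameters continuous functions of the target, cf. [8].

**Definition 2** (*Alexandrov width*). Let
$$a_N(F,l_q^m)=\inf_{S,M}\ \sup_{x\in F}\|x-M(S(x))\|_q,$$
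where $S:F\to\mathbb R^N$ is continuous and $M:\mathbb R^N\to\mathbb R^m$ is arbitrary.

This is the version used in [14]. Our lower bounds remain valid, with the same proofs, if $S$ takes values in any $N$-dimensional polyhedron.

## 2. The $\rho_n$ width and continuous selection

Maiorov and Ratsaby [14, 15] studied a different remedy, which restricts the approximating set and leaves the selection free.

**Definition 3** (*$\r_n$-widths*). The width $\rho_n^P(F,l_q^m)$ is the infimum of $dist(F,H,l_q^m)$ over all $H$ with $\dim_p(H)\le n$. The width $\rho_n^{\rm VC}(F,l_q^m)$ is the same infimum over all $H$ with $VC(H)\le n$.

In [14] the freedom of selection is presented as an advantage over the Alexandrov width. We ask how much this freedom is worth. *Given $n$, are there $N$ and $C$, independent of $m$ and $F$, such that*
$$a_N(F,l_q^m)\le C\rho_n^P(F,l_q^m)\ ?\tag{1}$$
No reverse inequality is possible. A simple arc in $B_\infty^m$ through all the vertices has $a_1=0$, while $\rho_n^P=1$ in $l_\infty^m$ for $n<m$.

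The standard examples support (1). Continuous selections exist for subspaces, for sets of $2^n$ points, and for $n$-sparse vectors. Indeed, both upper bounds for the balls $B_p^m$ in [14] come from continuous operators. In Hilbert space, $2^n$ points can be replaced by $O(n)$ continuous parameters [6]. On the classical Sobolev classes the two widths have the same order [8, 15]; see [9] for mixed smoothness. Yarotsky [23] showed that discontinuous selection helps deep networks, but his networks have pseudo-dimension much larger than their number of parameters, so they do not contradict (1).

The closest separation results known to us are the following. Malykhin [16] separated $\rho_n^P$ in the uniform norm from its lower bound by inscribed coordinate cubes. Chase et al. [5] used topology to show that embedding a class in an ample class may raise its VC-dimension exponentially.

We show that in the uniform norm (1) fails for $n=2$, whatever $N$ and $C$ may be. The examples come from set systems which have homology in high dimension although all their small subsystems are totally balanced. The construction is a reflection argument in the spirit of Januszkiewicz and Świątkowski [12] and Osajda [17], carried out with the finite groups of Otto [18].

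## 3. Statement of results

**Theorem 1.** *For every $N\ge1$ and $\varepsilon>0$ there are $m$ and a polyhedron $F\subset B_\infty^m$ such that*
$$\rho_2^P(F,l_\infty^m)\le\varepsilon\qquad\text{and}\qquad a_N(F,l_\infty^m)=1.$$

Thus $N$ continuous parameters do no better on $F$ than the zero vector. Convexity limits the gap, and the next theorem determines it up to logarithms.

**Theorem 2.** *Let $n\ge2$.*

(a) *There is $k\le cn\log n$ such that every convex $F\subset\mathbb R^m$ satisfies*
$$a_k(F,l_\infty^m)\le8k\,\rho_n^P(F,l_\infty^m).$$

(b) *For every $N\ge1$ there are $m$ and a centrally symmetric convex polytope $F\subset B_\infty^m$ such that*
$$\rho_n^P(F,l_\infty^m)\le\frac{c\log^7n}{n}\qquad\text{and}\qquad a_N(F,l_\infty^m)\ge\frac12.$$

The third theorem shows that the dimension $2$ in Theorem 1 is the smallest possible. It also explains why no gap appears for the balls $B_p^m$.

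**Theorem 3.** (a) *Every $F\subset\mathbb R^m$ satisfies $a_2(F,l_\infty^m)\le\rho_1^P(F,l_\infty^m)$.*

(b) *If $F$ is invariant under all changes of signs of coordinates, then for $n\ge1$ and $1\le q\le\infty$,*
$$a_{80n}(F,l_q^m)\le4^{1/q}\rho_n^{\rm VC}(F,l_q^m).$$

The definitions extend verbatim to the sequence space $c_0$. There the decay of $\rho_n^P$ says nothing about the decay of $a_n$.

**Corollary 1.** *Let $\alpha_n,\beta_n>0$ and $\alpha_n\to0$. There is a compact set $F\subset c_0$ with $a_n(F,c_0)\ge\alpha_n$ and $\rho_n^P(F,c_0)\le\beta_n$ for all $n\ge2$.*

Our examples also work in $l_q^m$ for $q\ge\log m$, with the upper bounds doubled. For a fixed $q<\infty$ and arbitrary $F$, we do not know whether (1) holds.

## 4. Proofs of the results

### 4.1. Proof of Theorem 1

The proof rests on four lemmas. Let $\mathcal E$ be a family of sets covering a finite set $V$. Denote by $\Delta(\mathcal E)$ the simplicial complex of all subsets of members of $\mathcal E$, and by $\mathcal H_k$ homology with coefficients in $\mathbb Z_2$. Points of $\Delta(\mathcal E)$ are regarded as probability measures on $V$.

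A *crown* of length $l\ge3$ consists of distinct points $v_1,\dots,v_l$ and members $E_1,\dots,E_l$ such that
$$E_i\cap\{v_1,\dots,v_l\}=\{v_{i-1},v_i\},$$
with indices taken modulo $l$. We call $\mathcal E$ *$g$-balanced* if it has no crown of length at most $g$.

**Lemma 1.** (a) *A member which contains three points of a shortest crown contains all its points.*

(b) *If $\mathcal E$ is $g$-balanced, then so is the family of all intersections of its members, including $V$.*

**Proof.** (a) Suppose that $E$ contains at least three of the points, but not all. After a cyclic renumbering, $v_1,v_j\in E$ and $v_2,\dots,v_{j-1}\notin E$, where $3\le j<l$. Then $v_1,\dots,v_j$ and $E,E_2,\dots,E_j$ form a shorter crown.

(b) Take a shortest crown in the family of intersections. Each of its sets misses a point of the crown, and hence lies in a member of $\mathcal E$ which misses that point. By (a), this member contains only two points of the crown. Replacing each set by such a member gives a crown of $\mathcal E$ of the same length. $\square$

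For a group $\Gamma$ with generators $s_E$, $E\in\mathcal E$, and for $\alpha\subset\mathcal E$, let $\Gamma_\alpha$ be the subgroup generated by $\{s_E:E\in\alpha\}$. We use the following theorem on groups without short coset cycles.

**Theorem A** (Otto [18]). *For every finite set $\mathcal E$ and every $g\ge2$ there is a finite group $\Gamma$, generated by elements $s_E$, $E\in\mathcal E$, of order two, with the following property. Let $2\le l\le g$, and let $\gamma_i\in\Gamma$ and $\alpha_i\subset\mathcal E$ satisfy $\gamma_{i+1}\in\gamma_i\Gamma_{\alpha_i}$ for all $i\in\mathbb Z_l$. Then for some $i$,*
$$\gamma_i\Gamma_{\alpha_{i-1}\cap\alpha_i}\cap\gamma_{i+1}\Gamma_{\alpha_i\cap\alpha_{i+1}}\ne\emptyset.\tag{2}$$

The case $l=2$ says that $\Gamma_\alpha\cap\Gamma_\beta=\Gamma_{\alpha\cap\beta}$. Hence for each $\gamma\in\Gamma$ there is a smallest set $\beta(\gamma)$ with $\gamma\in\Gamma_{\beta(\gamma)}$. It is non-empty if $\gamma\ne1$.

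**Lemma 2.** *For all $g\ge3$ and $k\ge1$ there is a $g$-balanced family $\mathcal E$ such that $\Delta(\mathcal E)$ is connected and $\mathcal H_k(\Delta(\mathcal E))\ne0$.*

**Proof.** Connectedness can be arranged by passing to a component. For $k=1$ take the edges of a cycle of length $g+1$.

Suppose that $\mathcal E$ works for $k$, and take $\Gamma$ from Theorem A. For $v\in V$ and $\gamma\in\Gamma$ put
$$\alpha(v)=\{E\in\mathcal E:v\in E\},\qquad \iota_\gamma(v)=(v,\gamma\Gamma_{\alpha(v)}),\qquad V_\gamma=\iota_\gamma(V).$$
We claim that $\mathcal E'=\{V_\gamma:\gamma\in\Gamma\}$ works for $k+1$. We have $\iota_\gamma(v)=\iota_\delta(v)$ exactly when $\beta(\gamma^{-1}\delta)\subset\alpha(v)$. Therefore
$$V_\gamma\cap V_\delta=\iota_\gamma\Big(\bigcap_{E\in\beta(\gamma^{-1}\delta)}E\Big).\tag{3}$$

Suppose that a shortest crown of $\mathcal E'$ has length at most $g$, with points $u_i$ and sets $V_{\gamma_i}$. Let $v_i$ be the first entry of $u_i$, and put $\alpha_i=\alpha(v_i)$. Since $u_i\in V_{\gamma_i}\cap V_{\gamma_{i+1}}$, we have $\gamma_{i+1}\in\gamma_i\Gamma_{\alpha_i}$.

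Take $\delta$ in a non-empty intersection (2). Then $V_\delta$ contains $u_{i-1},u_i,u_{i+1}$, and so, by Lemma 1(a), all points of the crown. By (3), pulling the crown back under $\iota_\delta$ gives a crown in the family of intersections of members of $\mathcal E$. This contradicts Lemma 1(b), so $\mathcal E'$ is $g$-balanced.

Let $P$ be the full simplex on $V_1$, and let $Q$ be the union of the full simplices on $V_\gamma$, $\gamma\ne1$. The maps $\iota_\gamma$ and $\iota_{\gamma s_E}$ agree on $E$. Together with (3), this gives
$$P\cup Q=\Delta(\mathcal E'),\qquad P\cap Q=\iota_1\Delta(\mathcal E).$$

Let $\zeta$ be a $k$-cycle which does not bound in $\Delta(\mathcal E)$. For a simplex $\sigma\subset E$, the terms of $\sum_\gamma\iota_\gamma\sigma$ cancel in pairs $\gamma,\gamma s_E$. Hence
$$\iota_1\zeta=\sum_{\gamma\ne1}\iota_\gamma\zeta.$$
Each $\iota_\gamma\zeta$ bounds in the simplex on $V_\gamma$. Thus $\iota_1\zeta$ bounds in both $P$ and $Q$, but not in $P\cap Q$. The exact Mayer–Vietoris sequence
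$$\mathcal H_{k+1}(P\cup Q)\to\mathcal H_k(P\cap Q)\to\mathcal H_k(P)\oplus\mathcal H_k(Q)$$
gives $\mathcal H_{k+1}(\Delta(\mathcal E'))\ne0$. $\square$

From now on $\Delta=\Delta(\mathcal E)$ is connected, and $d$ is the distance in its $1$-skeleton. The next lemma is a local version of a property of balls in strongly chordal graphs, cf. [13].

**Lemma 3.** *Let $\mathcal E$ be $6K$-balanced. There are no points $u_1,u_2,u_3,z_1,z_2,z_3\in V$ and integers $r_1,r_2,r_3\le K$ such that $d(u_i,z_j)\le r_j$ holds exactly when $i\ne j$.*

**Proof.** Suppose that they exist. Let $G$ be the bipartite incidence graph on $V\cup\mathcal E$. Its distance $d_G$ equals $2d$ on $V$. With $\omega=\exp(2\pi\sqrt{-1}/3)$, put
$$\varphi_j(x)=\tfrac12d_G(x,z_j)-r_j,\qquad \Phi(x)=\sum_{j=1}^3\varphi_j(x)\omega^j.$$
The three numbers $\varphi_j(x)$ differ by integers, so $\Phi(x)\in\mathbb Z[\omega]$. In particular, $|\Phi(x)|\ge1$ unless $\Phi(x)=0$. Along an edge each $\varphi_j$ changes by $\pm\frac12$, so $\Phi$ moves a distance $0$ or $1$.

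Let $G_0$ be the subgraph induced on $\{\Phi\ne0\}$. Along an edge of $G_0$ the argument of $\Phi$ changes by at most $\pi/3$. Every closed walk in $G_0$ therefore has a winding number about $0$, and this number vanishes if the walk has fewer than six edges.

Let $\Sigma_j$ be the closed sector of opening $2\pi/3$ bisected by $\omega^j$. Then $\Phi(x)\in\Sigma_j$ exactly when $\varphi_j(x)$ is a largest of the three numbers. By assumption $\varphi_i(u_i)>0\ge\varphi_j(u_i)$ for $j\ne i$, so $\Phi(u_i)$ is interior to $\Sigma_i$.

Along a shortest path from $u_i$ to $z_j$, where $j\ne i$, the function $\varphi_j$ decreases by $\frac12$ at every step. Hence $\varphi_i-\varphi_j$ stays positive, and $\Phi$ avoids $\Sigma_j$. Now join
$$u_1,\ z_3,\ u_2,\ z_1,\ u_3,\ z_2,\ u_1$$
by shortest paths. The image of this walk goes from $\Sigma_1$ to $\Sigma_2$ avoiding $\Sigma_3$, then to $\Sigma_3$ avoiding $\Sigma_1$, and then back avoiding $\Sigma_2$. So the walk lies in $G_0$, has winding number $1$, and has length at most $12K$.

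A shortest closed walk in $G_0$ with non-zero winding number has no repeated vertex and no chord, since either would split it into two shorter closed walks. It is thus an induced cycle of $G$ of length between $6$ and $12K$. This is a crown of length at most $6K$, a contradiction. $\square$

The last lemma follows Gromov's argument for essential complexes [10]. It uses the following consequence of [12, Theorem 4.1].

**Theorem B** (Januszkiewicz and Świątkowski). *A finite connected flag complex with no induced cycle of length $4$ or $5$ has a contractible universal cover.*

**Lemma 4.** *Let $R\ge1$ be an integer, let $\mathcal E$ be $6R$-balanced, and let $\mathcal H_{N+1}(\Delta)\ne0$. Let $X$ be the $(N+1)$-skeleton of $\Delta$. For every continuous $S:X\to\mathbb R^N$ there are $\lambda,\mu\in X$, $u\in\operatorname{supp}\lambda$ and $v\in\operatorname{supp}\mu$ such that $S(\lambda)=S(\mu)$ and $d(u,v)\ge R$.*

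**Proof.** Three vertices of a minimal non-face of $\Delta$ would give a crown of length $3$, so $\Delta$ is flag. An induced cycle of length $4\le l\le6R$ would give a crown of length $l$. It follows that $\Delta$ is aspherical, by Theorem B. By cutting along chords, every closed walk of length at most $6R$ is null-homotopic.

Let $\Delta^*\supset\Delta$ be the complex of all subsets of $V$ of diameter at most $2R$. Map each new edge of $\Delta^*$ to a shortest path in $\Delta$. The boundary of each triangle becomes a closed walk of length at most $6R$, so the map extends over the triangles. By asphericity it extends to a retraction $\Delta^*\to\Delta$. Consequently the inclusion $X\to\Delta^*$ is non-zero on $\mathcal H_{N+1}$.

Suppose that the conclusion fails. For $y\in S(X)$, let $W_y$ be the union of the supports of all points of $S^{-1}(y)$. Then $W_y$ has diameter at most $R-1$. The set
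$$O_y=\{\lambda\in X:\operatorname{supp}\lambda\cap W_y\ne\emptyset\}$$
is open and contains $S^{-1}(y)$. By compactness it contains the preimage of a neighbourhood of $y$.

Since $S(X)\subset\mathbb R^N$, these neighbourhoods have a finite open refinement $\{U_j\}$ of multiplicity at most $N+1$. Choose $y_j$ with $S^{-1}(U_j)\subset O_{y_j}$, a vertex $w_j\in W_{y_j}$, and a partition of unity $\{p_j\}$ subordinate to $\{U_j\}$. Put
$$T(\lambda)=\sum_jp_j(S(\lambda))\,\delta_{w_j}.$$
Every vertex in the support of $T(\lambda)$ is within distance $R$ of every vertex in the support of $\lambda$. Hence the segment from $\lambda$ to $T(\lambda)$ lies in $\Delta^*$. The inclusion $X\to\Delta^*$ is therefore homotopic to $T$, which takes values in the $N$-skeleton. So it is zero on $\mathcal H_{N+1}$, a contradiction. $\square$

**Proof of Theorem 1** (*Upper bound*). Fix an integer $K\ge2/\varepsilon$. Take $\mathcal E$ from Lemma 2 with $g=6K+12$ and $k=N+1$, and identify $V$ with $\{1,\dots,m\}$. For $u,z\in V$ and $\lambda\in X$ put
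$$h_u(z)=\min\Big\{1,\frac{(K+1-d(u,z))_+}{K}\Big\},\qquad f_\lambda=\sum_u\lambda(u)h_u.$$
Let $H_{N,K}=\{h_u:u\in V\}\cup\{0\}$ and $F_{N,K}=\{f_\lambda:\lambda\in X\}\cup\{0\}$. Both lie in $[0,1]^m$. Adjacent vertices satisfy $\|h_u-h_v\|_\infty\le1/K$, so
$$dist(F_{N,K},H_{N,K},l_\infty^m)\le1/K.\tag{4}$$

Suppose that $H_{N,K}$ shatters $z_1,z_2,z_3$ at the levels $y_1,y_2,y_3$. Then $0\le y_j<1$, and $h_u(z_j)>y_j$ is equivalent to $d(u,z_j)\le r_j$ for some integer $r_j\le K$. The three patterns in which exactly two inequalities hold contradict Lemma 3. Hence $\dim_p(H_{N,K})\le2$.

**Proof of Theorem 1** (*Lower bound*). Let $S:F_{N,K}\to\mathbb R^N$ be continuous. Apply Lemma 4 with $R=K+2$ to the map $\lambda\mapsto S(f_\lambda)$. All vertices of $\operatorname{supp}\lambda$ are within distance $1$ of $u$, and all vertices of $\operatorname{supp}\mu$ are at distance at least $K+1$ from $u$. Thus $f_\lambda(u)=1$ and $f_\mu(u)=0$, although $S(f_\lambda)=S(f_\mu)$. It follows that
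$$a_N(F_{N,K},l_\infty^m)\ge\tfrac12.\tag{5}$$
The set $F=2F_{N,K}-(1,\dots,1)\subset B_\infty^m$ has $\rho_2^P\le2/K$ and $a_N\ge1$. The choice $M=0$ gives $a_N\le1$. $\square$

### 4.2. Proof of Theorem 2

For part (b) we need a discrepancy bound for $0$–$1$ matrices without crowns, that is, for totally balanced matrices. Two known results will be used.

- The rows and columns of a totally balanced matrix can be ordered so that it has no submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ [11, 13].
- If each point lies in at most $L$ sets of a family, then the points can be given signs so that the sum over every set has modulus at most $2L$ [2].

The proof combines dyadic decomposition, as in [1], with random ranks, as in [7].

**Lemma 5.** *Let $A$ be a totally balanced matrix with $D\ge2$ rows and columns in total. There is a sign vector $\chi$ with $\|A\chi\|_\infty\le c\log^6D$.*

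**Proof.** Order $A$ as above. Let $G_{ij}$ be the bipartite graph of the submatrix formed by the first $i$ rows and the first $j$ columns. We claim that
$$A_{ij}=1\iff\text{row }i\text{ and column }j\text{ lie in one component of }G_{ij}.\tag{6}$$
One implication is clear. For the other, suppose that a shortest path $p_1,\dots,p_{2k}$ from row $i$ to column $j$ has $k\ge2$. The path is induced, so the forbidden submatrix shows that $p_{a+2}<p_a$ implies $p_{a+3}<p_{a+1}$. Since $p_3<p_1=i$, we obtain $j=p_{2k}<p_{2k-2}$, which is impossible in $G_{ij}$.

Rank all $D$ vertices at random, and call the highest-ranked vertex of a component its *leader*. For fixed $i$, the component of row $i$ in $G_{ij}$ grows with $j$. Each of its leaders therefore serves for an interval of values of $j$.

The number of these leaders is stochastically dominated by the number $Y$ of records in a random permutation of length $D$. We have
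$$\mathbb E\,2^Y=\prod_{a\le D}(1+1/a)=D+1.$$
The same applies to each column. By Markov's inequality and the union bound, there is a ranking for which every row and every column has at most $2\log(D+1)$ leaders. Fix such a ranking.

Split each of the intervals into at most $c\log D$ dyadic intervals. Row $i$ receives a list of at most $c\log^2D$ pairs $(\ell,J)$. The intervals $J$ partition the columns, and $\ell$ is the leader of the component of row $i$ in $G_{ij}$ for $j\in J$. In the same way, column $j$ receives a list of pairs $(\ell,I)$. For dyadic intervals $I$ and $J$ put
$$Q(\ell,I,J)=\{j\in J:(\ell,I)\text{ is on the list of }j\}.$$
Each column belongs to at most $c\log^3D$ of these sets.

By (6), the support of row $i$ is the disjoint union of the sets $Q(\ell,I,J)$ for which $(\ell,J)$ is on its list and $i\in I$. There are at most $c\log^3D$ such sets. Applying [2] to the family of all $Q(\ell,I,J)$ proves the lemma. $\square$

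**Proof of Theorem 2(b).** Let $t\ge2$ be a power of two, and let $s=t^4$. Take $\mathcal E$ from Lemma 2 with $g=\max\{s,18\}$ and $k=N+1$. Put $m=|\mathcal E|$. For a probability measure $\mu$ on $V$ let $x_\mu=(\mu(E))_{E\in\mathcal E}$, and define
$$F=\{x_\mu-x_\nu:\ \mu,\nu\text{ probability measures on }V\}.$$
This is a centrally symmetric convex polytope in $B_\infty^m$.

Given a continuous $S:F\to\mathbb R^N$, fix $\nu$ and apply Lemma 4 with $R=3$ to $\lambda\mapsto S(x_\lambda-x_\nu)$. Choose $E\in\mathcal E$ containing $\operatorname{supp}\lambda$. Then $\lambda(E)=1$ and $\mu(E)=0$. Hence $a_N(F,l_\infty^m)\ge\frac12$.

We next approximate an arbitrary probability measure $\mu$. Since $\mathcal E$ has no crown of length $3$, it shatters no three points. By the Vapnik–Chervonenkis theorem [22], the uniform measure on some multiset of $s$ points differs from $\mu$ on every member of $\mathcal E$ by at most $c\sqrt{(\log s)/s}\le c/t$.

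Consider any multiset of even size $s'\le s$. Form the matrix whose columns are its points and whose rows are the distinct traces of members of $\mathcal E$, together with a row of ones. It has at most $(s+1)^2+1$ rows, and it has no crowns because $s\le g$. Lemma 5 gives signs with discrepancy at most $L=c\log^6t$.

After changing at most $L/2$ signs, the two sign classes have equal size and the discrepancy is at most $2L$. Keeping one class changes the uniform measure of each member of $\mathcal E$ by at most $2L/s'$. By repeated halving we reach a uniform measure $\mu'$ on a multiset of $t$ points with
$$\|x_\mu-x_{\mu'}\|_\infty\le\frac{c\log^6t}{t}.\tag{7}$$

Let $H$ consist of all differences $x_{\mu'}-x_{\nu'}$ of two such measures. The absence of crowns of length $3$ also shows that the vectors $x_{\delta_u}$, $u\in V$, form a set of pseudo-dimension at most $2$. They have at most $(D+1)^2$ restrictions to any $D$ coordinates, so $H$ has at most $(D+1)^{4t}$ restrictions. Therefore $\dim_p(H)\le ct\log t$.

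Choose $t$ of order $n/\log n$, with $\dim_p(H)\le n$, and apply (7). For bounded $n$ the assertion is trivial, since $F\subset B_\infty^m$. $\square$

The proof of part (a) starts from the triangular-matrix argument commonly used to compare widths of convex sets, cf. [21].

**Proof of Theorem 2(a).** Choose $k\le cn\log n$ with $2^k>(4k^2+1)^n$. Let $\dim_p(H)\le n$ and $dist(F,H,l_\infty^m)<\rho$, and put $b=8k\rho$. We claim that there is a set $I$ of fewer than $k$ indices such that every $x\in F-F$ which vanishes on $I$ has $\|x\|_\infty\le b$. The theorem follows by taking $S(x)=x|_I$ and letting $M$ choose a point in each fibre.

Suppose that the claim is false. Since $F-F$ is convex and symmetric, we can successively choose $x^1,\dots,x^k\in F-F$ and indices $i_1,\dots,i_k$ with
$$\|x^j\|_\infty=x^j_{i_j}=b,\qquad x^j_{i_l}=0\quad(l<j).$$
By convexity, $F$ contains a translate of $\frac1k\sum_j[0,x^j]$. The projection $Z$ of this translate on the chosen coordinates has volume $(b/k)^k=(8\rho)^k$ and lies in a cube of side $b$.

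The $\rho$-neighbourhood of $Z$ lies in a cube of side $(4k+1)\cdot2\rho$. Cut this cube into cells of side $2\rho$, using $4k^2$ inequalities. By Sauer's lemma the projection of $H$ meets at most $(4k^2+1)^n$ cells. The $\rho$-neighbourhoods of these cells cover $Z$, so
$$(8\rho)^k\le(4k^2+1)^n(4\rho)^k.$$
This contradicts the choice of $k$. $\square$

### 4.3. Proof of Theorem 3

(a) Let $\rho>\rho_1^P(F,l_\infty^m)$. By compactness, $F$ is covered by the open $\rho$-balls about a finite set $H$ with $\dim_p(H)\le1$. Let $y_0<\dots<y_L$ be the values of all coordinates of elements of $H$. Define $\tau:H\to\{0,1\}^{mL}$ and $\pi:[0,1]^{mL}\to\mathbb R^m$ by
$$\tau(h)_{il}=\mathbf 1[h_i>y_{l-1}],\qquad \pi(\xi)_i=y_0+\sum_{l=1}^L(y_l-y_{l-1})\xi_{il}.$$
For $\sigma\subset H$, let $Q_\sigma$ be the smallest face of the cube containing $\tau(\sigma)$. Then $\pi(Q_\sigma)$ is the smallest coordinate box containing $\sigma$.

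The set $\tau(H)$ shatters no two coordinates. By Buneman's theorem on compatible splits [3], it lies in a tree $T$ made of edges of the cube, with at most one edge in each direction. A path in $T$ changes each coordinate at most once, so $T\cap Q_\sigma$ is a subtree.

A partition of unity maps $F$ continuously into the nerve of its cover by balls. The subtrees $T\cap Q_\sigma$ are contractible and increase with $\sigma$. Hence $\tau$ extends, skeleton by skeleton, to a map on the nerve which sends each simplex $\sigma$ into $T\cap Q_\sigma$.

Let $S:F\to T$ be the composition. Then $\pi(S(x))$ lies in the box spanned by points within distance $\rho$ of $x$, so $\|x-\pi(S(x))\|_\infty\le\rho$. Since $T$ embeds in $\mathbb R^2$, part (a) follows.

(b) Put $k=40n$; we may assume $m>2k$. Let $VC(H)\le n$ and $dist(F,H,l_q^m)<\rho$, first with $q<\infty$. Given $x\in F$, number the coordinates so that $|x_1|\ge\dots\ge|x_m|$, and put $x_{m+1}=0$. As in the operator of Tikhomirov used in [14], let
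$$(Qx)_i=\operatorname{sgn}(x_i)(|x_i|-|x_k|)_+.$$
The map $Q$ is continuous, and $Qx$ has fewer than $k$ non-zero coordinates. A $2k\times m$ Vandermonde matrix $W$ with distinct nodes is injective on such vectors. With $S=WQ$ it therefore suffices to bound $\|x-Qx\|_q$.

For independent uniform signs $\eta_i$, choose $h\in H$ within distance $\rho$ of $(\eta_i|x_i|)_i\in F$. Let $b_j$ count the indices $i\le j$ at which the sign of $h_i$ differs from $\eta_i$, with zero counted as negative.

For $j\ge k$, the set $H$ has at most $(ej/n)^n$ sign patterns on the first $j$ coordinates. By the standard maximal inequality for Rademacher sums,
$$\mathbb E(j-2b_j)\le\sqrt{2jn\ln(ej/n)}\le j/2.$$
So $\mathbb Eb_j\ge j/4$, and summation by parts gives
$$\rho^q\ge\sum_{j=1}^m\mathbb Eb_j\,(|x_j|^q-|x_{j+1}|^q)\ge\frac14\Big(k|x_k|^q+\sum_{j>k}|x_j|^q\Big)=\frac14\|x-Qx\|_q^q.$$
The case $q=\infty$ follows by letting $q\to\infty$ with $m$ fixed. $\square$

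**Remark.** The selection in (a) exists because $T$ meets every face of the cube in a contractible or empty set. The cube complex of an ample class has this property, and its dimension is the VC-dimension of the class [4]. By (4) and (5), the sets $\tau(H_{N,K})$ with $K\ge3$ therefore do not lie in ample classes of bounded VC-dimension. Their intersection closures have VC-dimension at most $2$, by Lemmas 3 and 1(b). This appears to conflict with the embedding of intersection-closed classes stated in [19], which is not used here.

### 4.4. Proof of Corollary 1

We first bound $\dim_p(F_{N,K})$ independently of $K$. As $u$ runs over $\operatorname{supp}\lambda$, the integers $Kh_u(z)$ take at most two consecutive values. Hence $Kf_\lambda(z)>y$ is equivalent to
$$\sum_u\lambda(u)\,\mathbf 1[Kh_u(z)>y]>y-\lfloor y\rfloor.$$

Fix $D$ pairs $(z,y)$. Each of the at most $N+2$ vertices of $\operatorname{supp}\lambda$ has at most $(D+1)^2$ possible indicator vectors. Once these are chosen, we have $D$ affine inequalities in $N+2$ weights, which give at most $(D+1)^{N+2}$ patterns. Shattering therefore requires $2^D\le(D+1)^{3(N+2)}+1$. Thus $\dim_p(F_{N,K})\le p(N)$ for some $p(N)\ge2$ which does not depend on $K$.

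For each $N\ge2$ choose $K_N$ with
$$2\alpha_N/K_N\le\min_{2\le n\le p(N)}\beta_n.$$
Place the sets $2\alpha_NF_{N,K_N}$ on disjoint blocks of coordinates of $c_0$, and let $F$ be their union. It is compact because $\alpha_N\to0$, and (5) gives $a_N(F,c_0)\ge\alpha_N$.

Given $n\ge2$, form $H$ from $F$ by replacing $F_{N,K_N}$ with $H_{N,K_N}$ whenever $p(N)>n$. By (4), $dist(F,H,c_0)\le\beta_n$.

All vectors in $H$ are non-negative and supported in one block. Any shattering must therefore use non-negative levels, and the pattern in which all inequalities hold forces the indices into a single block. The set used in that block contains $0$ and has pseudo-dimension at most $n$. Hence $\dim_p(H)\le n$, and $\rho_n^P(F,c_0)\le\beta_n$. $\square$

## References

[1] J. Beck, Balanced two-colorings of finite sets in the square I, Combinatorica 1 (1981) 327–335.

[2] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981) 1–8.

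[3] P. Buneman, The recovery of trees from measures of dissimilarity, in: Mathematics in the Archaeological and Historical Sciences, Edinburgh University Press, 1971, pp. 387–395.

[4] J. Chalopin, V. Chepoi, S. Moran, M.K. Warmuth, Unlabeled sample compression schemes and corner peelings for ample and maximum classes, J. Comput. System Sci. 127 (2022) 1–28.

[5] Z. Chase, B. Chornomaz, S. Hanneke, S. Moran, A. Yehudayoff, Dual VC dimension obstructs sample compression by embeddings, in: Proc. 37th Conference on Learning Theory, 2024.

[6] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation, Found. Comput. Math. 22 (2022) 607–648.

[7] E. Cohen, Size-estimation framework with applications to transitive closure and reachability, J. Comput. System Sci. 55 (1997) 441–453.

[8] R.A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989) 469–478.

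[9] Dinh Dũng, Non-linear approximations using sets of finite cardinality or finite pseudo-dimension, J. Complexity 17 (2001) 467–492.

[10] M. Gromov, Filling Riemannian manifolds, J. Differential Geom. 18 (1983) 1–147.

[11] A.J. Hoffman, A.W.J. Kolen, M. Sakarovitch, Totally-balanced and greedy matrices, SIAM J. Algebraic Discrete Methods 6 (1985) 721–730.

[12] T. Januszkiewicz, J. Świątkowski, Simplicial nonpositive curvature, Publ. Math. IHÉS 104 (2006) 1–85.

[13] A. Lubiw, Doubly lexical orderings of matrices, SIAM J. Comput. 16 (1987) 854–879.

[14] V. Maiorov, J. Ratsaby, The degree of approximation of sets in euclidean space using sets with bounded Vapnik–Chervonenkis dimension, Discrete Appl. Math. 86 (1998) 81–93.

[15] V. Maiorov, J. Ratsaby, On the degree of approximation by manifolds of finite pseudo-dimension, Constr. Approx. 15 (1999) 291–300.

[16] Yu.V. Malykhin, Widths related to pseudo-dimension, Izv. Math. 73 (2009) 319–332.

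[17] D. Osajda, A construction of hyperbolic Coxeter groups, Comment. Math. Helv. 88 (2013) 353–367.

[18] M. Otto, Highly acyclic groups, hypergraph covers, and the guarded fragment, J. ACM 59 (1) (2012), Article 5.

[19] J.H. Rubinstein, B.I.P. Rubinstein, Unlabelled sample compression schemes for intersection-closed classes and extremal classes, in: Advances in Neural Information Processing Systems 35, 2022.

[20] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[21] M. Ullrich, On bounds between all s-numbers and widths of convex sets, arXiv:2608.05024, 2026.

[22] V.N. Vapnik, A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264–280.

[23] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, in: Proc. 31st Conference on Learning Theory, 2018.
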